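# Resolvent Truncation: Rank-Optimal Layer-wise Factorization of Spectrally Normalized CNNs for Heterogeneous Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning with low-rank clients, the server factorizes each convolution layer of the global model without seeing any data. We determine the rank this step needs in a deep network. Consider $L$ convolution layers of a fixed size $k\times k$, $k\ge2$, with any number of channels, operator norm at most $1$ and squared Frobenius norm at most $s$, joined by $1$-Lipschitz maps that fix the origin. To guarantee output error $\varepsilon$ on all unit inputs, the truncated SVD used by FedHM needs rank $\Theta(sL^2/\varepsilon^2)$ in the worst case, and the one used by Pufferfish needs $\Theta(sL/\varepsilon^2)$. We propose resolvent truncation, which keeps FedHM's client architecture and needs only

$$\Theta\Big(\frac{s}{\varepsilon^2}+s\Big(\frac{\log L}{\log\log L}\Big)^2\Big).$$

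Up to constants depending on $k$, no rule that factorizes layers separately does better. We also characterize the best error for each individual kernel, and give one nested family of factorizations that serves all client capacities at a logarithmic extra cost in rank.

## 1 Introduction

Federated learning (FL) trains one model on data held by many devices. When the devices differ in capacity, the server sends each a reduced model. HeteroFL [2] removes channels. FedHM, by Yao et al. [1], unrolls every $k\times k$ kernel into a matrix, truncates its singular value decomposition (SVD), and sends the resulting $k\times1$ and $1\times k$ convolutions.

Three parts of FedHM depend on how much this step changes the network. Its convergence bound assumes that the truncation error is bounded. Its hybrid architecture leaves early layers intact, because errors can build up with depth. Its unrolling is preferred to that of Pufferfish [3] by counting parameters at equal rank. Each raises the same question: *what rank does a client need for its model to stay close to the server's?*

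The standard analysis adds up the errors of the layers [4, 5] and asks for a rank that grows as $L^2$. We show that this is the true cost of FedHM's truncation, and that almost all of it can be avoided. A convolution is a different matrix at each spatial frequency. An unrolled SVD averages over frequencies, so it slightly distorts the directions that the layer transmits without loss, and these are the directions in which errors survive. Our method gives them more weight, through a resolvent. The main technical step shows that the directions of all frequencies together lie very close to one small space of channels.

The contributions, all for spectrally normalized networks with a fixed kernel size, are as follows. (1) We find the optimal worst-case rank of layer-wise factorization, jointly in depth, accuracy and Frobenius norm, in every spatial dimension. (2) We find the worst-case ranks of the FedHM and Pufferfish truncations. At equal accuracy, FedHM's is larger by a factor of order $L$. (3) For every kernel, we identify up to absolute constants the network error caused by discarding a given space of input channels. (4) We give a nested algorithm that competes with the best factorization of each kernel.

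## 2 Factorizing Convolution Layers for Heterogeneous Devices

### 2.1 Layer-wise Factorization

**Convolution Layers.** An image with $m$ channels is a map $z:\mathbb Z_N^d\to\mathbb R^m$, with the Euclidean norm. The resolution $N$ is arbitrary, and $d=2$ for ordinary images. A kernel $K$ has taps $K_a\in\mathbb R^{n\times m}$ for $a\in\{0,\dots,k-1\}^d$, and acts by $(Kz)(p)=\sum_aK_az(p+a)$. Its symbol and norms are

$$K(\omega)=\sum_aK_ae^{i\omega\cdot a},\qquad \|K\|=\max_\omega\|K(\omega)\|,\qquad \|K\|_F^2=\sum_a\|K_a\|_F^2 .$$

Thus $\|K\|$ is the supremum of the layer's operator norm over resolutions [6]. Let $\mathcal K_s$ be the set of kernels, with any $m$ and $n$, such that $\|K\|\le1$ and $\|K\|_F^2\le s$. The number $s$ plays the role of a stable rank.

**Hybrid Networks.** A network of depth $L$ is a map

$$f=\phi_L\circ(K_L\oplus I)\circ\phi_{L-1}\circ\cdots\circ(K_1\oplus I)\circ\phi_0, \tag{1}$$

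where $\|K_\ell\|\le1$ and each *connecting map* $\phi_\ell$ is a $1$-Lipschitz map between Euclidean spaces with $\phi_\ell(0)=0$. The identity blocks carry skip connections and may be absent. The connecting maps contain activations, pooling, padding, subsampling and unfactorized layers.

Other networks reduce to (1) by rescaling. The error bounds are then multiplied by the product of the operator norms and Lipschitz constants, where a residual block counts as one plus the product along its branch. Biases are handled by measuring deviations from the forward pass on the zero image. If $z^0$ is a layer's input in that pass, a replacement $X$ of $K$ is used as $z\mapsto Kz^0+X(z-z^0)$.

**Factorization Rules.** A *replacement of rank $r$* is a composition of two convolutions, of which the first has $r$ output channels and size at most $k$ in each direction. This includes the FedHM, Pufferfish, CP and Tucker formats. A *rule of rank $r$* assigns such a replacement to each $K\in\mathcal K_s$. It may depend on $s$, $L$ and $\varepsilon$, but not on the other layers.

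Write $\tilde f$ for (1) with every $K_\ell$ replaced. A rule is *$(L,\varepsilon)$-accurate* if

$$\|f(x)-\tilde f(x)\|\le\varepsilon\|x\|$$

for all $x$ and all networks of depth at most $L$ with kernels in $\mathcal K_s$. For one kernel $K$ and one replacement $X$, let $\mathrm{err}_L(K,X)$ be the supremum of $\|f(x)-\tilde f(x)\|/\|x\|$ over $x\ne0$ and networks of depth at most $L$ whose kernels all equal $K$.

For $d=2$, the *FedHM rule* truncates the SVD of the $nk\times mk$ unrolling, which pairs one spatial index with the output channel and the other with the input channel. The *Pufferfish rule* truncates the $n\times mk^2$ unrolling.

### 2.2 Resolvent Truncation

We choose a subspace $V\subset\mathbb R^m$ and replace $K$ by $K\Pi_V$, where $\Pi_V$ projects every pixel orthogonally onto $V$. This replacement has rank $\dim V$. For $d=2$ it also fits FedHM's format with rank $k\dim V$: if $\Pi_V=UU^\top$, then

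$$K(\omega)\Pi_V=\sum_{a_1}\Big(\sum_{a_2}K_aUe^{i\omega_2a_2}\Big)\big(U^\top e^{i\omega_1a_1}\big).$$

Put $\mu=1+1/L$, and define

$$G(\omega)=K(\omega)^*K(\omega),\qquad Q(\omega)=G(\omega)\big(\mu I-G(\omega)\big)^{-1},$$

$$h_K(V)^2=\max\big\{\xi^\top Q(\omega)\xi:\ \omega\in\mathbb R^d,\ \xi\in V^\perp,\ \|\xi\|\le1\big\}. \tag{2}$$

Resolvent truncation chooses $V$ to make $h_K(V)$ small. There are two versions.

**Direct Selection.** Given $\delta\in(0,1]$, let $S=k^d\sum_aK_a^\top K_a$. Let $V_1$ and $V_2$ be spanned by its eigenvectors with eigenvalues above $1/2$ and $\delta^2/4$, respectively. Write $G$ in blocks with respect to $V_1\oplus V_1^\perp$, and set

$$Y(\omega)=\big(\mu I-G_{22}(\omega)\big)^{-1}G_{21}(\omega). \tag{3}$$

Evaluate $Y$ at $O(\log^d(L/\delta))$ frequencies and place the results side by side. Let $V_3$ be spanned by the real and imaginary parts of the leading left singular vectors of this matrix. Return $V=V_2+V_3$. Lemma 3 specifies the grid and the number of vectors.

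**Nested Selection.** Algorithm 1 orders the channel directions once, and each client receives the longest prefix it can afford.

> **Algorithm 1: Nested resolvent truncation**
>
> **Input:** kernel $K$ with $\|K\|\le1$, depth $L$, frequency grid $\Omega$.
>
> Set $V_0=\{0\}$. For $j=1,2,\dots$:
> 1. Maximize $\xi^\top\operatorname{Re}Q(\omega)\,\xi$ over $\omega\in\Omega$ and real $\xi\perp V_{j-1}$ with $\|\xi\|\le1$. Let $(\omega_j,\xi_j)$ attain the maximum $g_j^2$.
> 2. If $g_j=0$, set $V_j=V_{j-1}$. Otherwise set $c_j=\operatorname{Re}Q(\omega_j)\,\xi_j/g_j$ and $V_j=V_{j-1}+\mathbb Rc_j$.
>
> **Output:** the layer $K\Pi_{V_j}$ for a client of capacity $j$.

## 3 Theoretical Analysis

**Assumption 1.** The integers $k\ge2$ and $d\ge1$ are fixed, and $s\ge3$, $L\ge16$, $0<\varepsilon\le1/10$.

This assumption holds throughout. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $k$ and $d$. All proofs are in the Appendix.

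### 3.1 Rank and Model Size

**Table 1.** Worst-case rank for error $\varepsilon$ at depth $L$, for $d=2$.

| Rule | Parameters at rank $r$ | Rank |
|---|---|---|
| FedHM | $rk(m+n)$ | $\Theta(sL^2/\varepsilon^2)$ |
| Pufferfish | $r(mk^2+n)$ | $\Theta(sL/\varepsilon^2)$ |
| Direct resolvent truncation | $rk(m+n)$ | $O\big(s/\varepsilon^2+s(\log L/\log\log L)^2\big)$ |
| Every layer-wise rule | | $\Omega\big(s/\varepsilon^2+s(\log L/\log\log L)^2\big)$ |

**Theorem 1 (Optimal rank).** *The least rank of an $(L,\varepsilon)$-accurate rule on $\mathcal K_s$ is*

$$\Theta\Big(\frac s{\varepsilon^2}+s\Big(\frac{\log L}{\log\log L}\Big)^d\Big).$$

*Direct selection with $\delta=\varepsilon/3$ attains the upper bound. The lower bound holds already for linear networks without skip connections whose connecting maps are $1\times1$ convolutions.*

So depth does force the rank to grow, at a rate set by the spatial dimension. The costs of depth and accuracy add. For the two SVD rules they multiply.

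**Theorem 2 (Truncated SVD).** *Let $d=2$. The least rank at which the FedHM rule is $(L,\varepsilon)$-accurate on $\mathcal K_s$ is $\Theta(sL^2/\varepsilon^2)$. For the Pufferfish rule it is $\Theta(sL/\varepsilon^2)$. Both lower bounds hold for ReLU networks with identical layers, no biases and no skip connections.*

### 3.2 Error Analysis for a Given Kernel

The upper bound in Theorem 1 rests on the following result, which shows that (2) measures the right thing for every kernel.

**Theorem 3 (Error of a channel subspace).**

*(a) In a network (1) of depth at most $L$, replace each $K_\ell$ by $K_\ell\Pi_{V_\ell}$. Then for every $x$,*

$$\|f(x)-\tilde f(x)\|\le\sqrt{2e}\,\max_\ell h_{K_\ell}(V_\ell)\,\|x\|.$$

*(b) Let $\|K\|\le1$, and let $X$ be any convolution that vanishes on images with values in $V^\perp$. Then*

$$\mathrm{err}_L(K,X)\ge\tfrac14\min\{1,h_K(V)\}.$$

**Theorem 4 (Nested factorizations).** *Let $\|K\|\le1$, and suppose that some replacement $X$ of rank $r\ge1$ has $\mathrm{err}_L(K,X)\le\varepsilon$. Run Algorithm 1 on a uniform grid of spacing at most $\varepsilon^2/(dkL^2)$. Then for every $j\ge k^dr\log_2(L/\varepsilon^2)$,*

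$$\mathrm{err}_L(K,K\Pi_{V_j})\le\sqrt{2e}\,h_K(V_j)\le19\varepsilon .$$

We note three consequences for FL.

- The guarantees hold for every input. If inputs have norm at most $1$ and the loss is $1$-Lipschitz, an $(L,\varepsilon)$-accurate rule changes each client's loss by at most $\varepsilon$, however the data are distributed.
- The bound in Theorem 3(a) is a maximum over layers and ignores their positions. In this normalization, early layers need no special protection.
- Suppose client $p$ returns a kernel of rank $r_p$ and norm at most $1$. By Parseval's identity its squared Frobenius norm is at most $r_p$. An average with convex weights $\alpha_p$ therefore lies in $\mathcal K_s$ for every $s\ge\sum_p\alpha_pr_p$, even when it has full rank.

## 4 Related Work

**Heterogeneous Federated Learning.** Analyses of training with reduced client models commonly take the reduction error as an assumed parameter [1, 7]. We study how small its effect on the output can be made. FlexRank [8] proves optimality properties of nested low-rank training for linear models.

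**Factorization of Convolutions.** The spatially separable format goes back to Jaderberg et al. [9]. Tai et al. [10] showed that the unrolled SVD is optimal for it in Frobenius norm, and Khodak et al. [11] studied its training. Singla and Feizi [12] bound a convolution's operator norm by those of its unrollings, which we use in Theorem 2. Liebenwein et al. [13] allocate ranks from per-layer errors, and Zhang and Saab [14] give data-driven recovery guarantees. The network-level bounds of [4, 5, 15] add errors over layers, and the width-independent compression theorem of [16] treats depth as a constant. We know of no earlier optimal rank bound in terms of depth for convolution layers.

**Methods Used Here.** Measuring error relative to $I-K^*K$ is the idea behind the singular value approximation of Ahmadinejad et al. [17], who show that it is preserved under matrix products. Theorem 3(a) is a nonlinear, finite-depth relative of that result. The network in Theorem 3(b) follows the pattern of an isometric dilation [18]. Neumann series are a standard way to bound widths of parametric families [19]. Lemma 3 sharpens that approach with a determinant argument in the spirit of Bombieri and Pila [20]. Algorithm 1 is the reduced basis greedy method applied to (2), and its analysis is a volume argument of the kind used in [21].

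## 5 Conclusion, Limitations, and Broader Impact

For spectrally normalized networks on images, the depth cost of layer-wise factorization is an additive $s(\log L/\log\log L)^2$ in rank. It can be attained by changing only the server's factorization step.

The results have four limitations. They are worst-case statements with an unrestricted number of channels, and the dependence on $k$ is not optimized. Without spectral normalization, the error is measured against a product of norms, which can be very large. The lower bound does not cover methods that choose or retrain all layers jointly. Finally, we analyze the distribution of a model, not the convergence of training, and report no experiments. More accurate small models may let weaker devices take part in FL, at the price of more computation on the server.

## Appendix A. Proofs

### A.1 Notation and Definitions

Without the argument $\omega$, the symbols $G=K^*K$ and $Q=G(\mu-G)^{-1}$ denote operators on images. We have

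$$0\preceq G\preceq I,\qquad Q=\mu(\mu-G)^{-1}-I,\qquad 0\preceq Q\preceq LI,\qquad 2\le\mu^L\le e .$$

The matrix relations also hold at each frequency, and $Q(-\omega)=\overline{Q(\omega)}$. We write $\sigma_j$ for the $j$-th largest singular value and $\wedge^j$ for the $j$-th exterior power, so that $\|\wedge^jA\|=\sigma_1(A)\cdots\sigma_j(A)$.

The taps of the first factor of a rank-$r$ replacement have at most $k^dr$ rows in total. Taking their span gives the following fact.

**Fact 1.** *A replacement of rank $r$ vanishes on images with values in $V^\perp$, for some subspace $V$ with $\dim V\le k^dr$.*

### A.2 Error Propagation

**Lemma 1.** *Let $u$ be any image and $w$ an image with values in $V^\perp$. Then*

$$\|K(u+w)\|^2\le\mu\big(\|u\|^2+2h_K(V)^2\|w\|^2\big).$$

*Proof.* For $g\in[0,1]$ and real numbers $u,w$, Cauchy–Schwarz gives $g(u+w)^2\le\mu u^2+\frac{\mu g}{\mu-g}w^2$. Applied in an eigenbasis of $G$, this yields

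$$\|K(u+w)\|^2\le\mu\big(\|u\|^2+\langle w,Qw\rangle\big).$$

Each Fourier coefficient of $w$ has the form $\xi+i\xi'$ with $\xi,\xi'\in V^\perp$, and $\|Q(\omega)^{1/2}(\xi+i\xi')\|\le h_K(V)(\|\xi\|+\|\xi'\|)$. By Parseval's identity, $\langle w,Qw\rangle\le2h_K(V)^2\|w\|^2$. ∎

**Proof of Theorem 3(a).** Let $h=\max_\ell h_{K_\ell}(V_\ell)$. Let $z_\ell$ and $\tilde z_\ell$ be the states entering layer $\ell$ in $f$ and $\tilde f$, including the skip coordinates. Let $w_\ell$ be the part of $\tilde z_\ell$ removed by $\Pi_{V_\ell}$. Since $Kz-K\Pi_V\tilde z=K\big((z-\tilde z)+w\big)$, Lemma 1 gives

$$\|z_{\ell+1}-\tilde z_{\ell+1}\|^2\le\mu\big(\|z_\ell-\tilde z_\ell\|^2+2h^2\|w_\ell\|^2\big).$$

Also $\|\tilde z_{\ell+1}\|^2\le\|\tilde z_\ell\|^2-\|w_\ell\|^2$, so $\sum_\ell\|w_\ell\|^2\le\|x\|^2$. As $z_1=\tilde z_1$, the final squared error is at most $2\mu^Lh^2\|x\|^2\le2eh^2\|x\|^2$. ∎

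**Proof of Theorem 3(b).** Fix a unit vector $\xi\in V^\perp$, a resolution $N$ and $\omega\in(2\pi/N)\mathbb Z^d$. Let $\zeta$ be the image $p\mapsto\xi\cos(\omega\cdot p)$ scaled to norm one, and put

$$\eta^2=\langle\zeta,Q\zeta\rangle=\xi^\top Q(\omega)\xi .$$

Such frequencies are dense, so it suffices to find a network with relative error at least $\frac14\min\{1,\eta\}$.

*The network.* Let $P$ be the orthogonal projection onto $\zeta^\perp$, and let $C=(I-KPK^*)^{1/2}$. The input is $x\in\mathbb R^L$. Writing $y_\ell$ for the output of layer $\ell$, the layers receive

$$z_1=x_1\zeta,\qquad z_{\ell+1}=PK^*y_\ell+x_{\ell+1}\zeta .$$

The skip path stores the unused coordinates of $x$ and the images $Cy_\ell$. The network outputs $(Cy_1,\dots,Cy_{L-1},y_L)$. Since $\|PK^*y\|^2+\|Cy\|^2=\|y\|^2$, all connecting maps are linear isometries. Since $X\zeta=0$, the replaced network outputs zero.

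*A test input.* Take $x_\ell=\mu^\ell$. Define

$$\beta=\langle\zeta,(\mu-G)^{-1}\zeta\rangle=\frac{1+\eta^2}{\mu},\qquad u=\beta^{-1}(\mu-G)^{-1}\zeta .$$

Then $\langle\zeta,u\rangle=1$ and $Gu=\mu u-\zeta/\beta$. Consequently

$$PGu+\mu\zeta=\mu u,\qquad \gamma:=\langle\zeta,Gu\rangle=\mu-\frac1\beta=\frac{\mu\eta^2}{1+\eta^2}.$$

In the original network, temporarily add $PGu$ to $z_1$. By induction $z_\ell=\mu^\ell u$, and the resulting output $o$ satisfies

$$\|o\|^2=\sum_{\ell<L}\mu^{2\ell}\|CKu\|^2+\mu^{2L}\|Ku\|^2\ \ge\ \frac{\|x\|^2}2\Big(\|CKu\|^2+\frac{\|Ku\|^2}L\Big).$$

Here we split the last term into two halves and used $\|C\|\le1$ and $\|x\|^2\le L\mu^{2L}$. The expression in parentheses equals

$$\mu\langle u,Gu\rangle-\|Gu\|^2+\gamma^2=\frac\gamma\beta+\gamma^2=\mu\gamma\ \ge\ \tfrac12\min\{1,\eta^2\}.$$

Thus $\|o\|\ge\frac12\min\{1,\eta\}\|x\|$. Removing the added term changes the output by at most

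$$\|PGu\|\le\|Ku\|\le\mu^{-L}\|o\|\le\|o\|/2 .$$

Hence $\|f(x)\|\ge\frac14\min\{1,\eta\}\|x\|$. ∎

### A.3 The Upper Bound in Theorem 1

Fix $K\in\mathcal K_s$, put $b=k^ds$, and use the notation of direct selection. Cauchy–Schwarz gives $G(\omega)\preceq S$, and $\operatorname{tr}S\le b$. So $\dim V_1\le2b$ and $\dim V_2\le4b/\delta^2$. Put $A=G_{22}/\mu$ and $B=G_{21}/\mu$. At every frequency,

$$0\preceq A\preceq\tfrac12I,\qquad \operatorname{tr}A\le b,\qquad \|B\|\le1,\qquad Y=(I-A)^{-1}B .$$

The first lemma reduces the problem to approximating the columns of $Y$.

**Lemma 2.** *For $\xi\in V_1^\perp$,*

$$\xi^\top Q(\omega)\xi\le2\xi^\top S\xi+2L\|Y(\omega)^*\xi\|^2 .$$

*Proof.* Let $W$ be the $(1,1)$ block of $(\mu-G(\omega))^{-1}$, so $\|W\|\le L$. By the block inversion formula, the $(2,2)$ block is $(\mu-G_{22})^{-1}+YWY^*$. Therefore

$$Q_{22}=G_{22}(\mu-G_{22})^{-1}+\mu YWY^*\preceq2G_{22}+2L\,YY^* . \qquad∎$$

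Truncating the Neumann series of $Y$ gives accuracy $e^{-\lambda}$ with a subspace of dimension $O(s\lambda^d)$. The trace bound on $A$ improves this.

**Lemma 3.** *There is $\lambda_0=\lambda_0(k,d)$ such that for every $\lambda\ge\lambda_0$ there is a real subspace $V_3$ of dimension $O\big(s(\lambda/\log\lambda)^d\big)$ with*

$$\|Y(\omega)^*\xi\|\le e^{-\lambda}$$

*for all $\omega$ and all real unit vectors $\xi\perp V_1+V_3$.*

*Proof.* Set

$$J=\lceil2\lambda\rceil,\qquad T=\lceil8\lambda/\log\lambda\rceil,\qquad q=(2kJ)^d,\qquad D=\lceil2b\rceil(2kT)^d .$$

Let $\Omega$ be the uniform grid with $2kJ$ frequencies in each coordinate, and let $\mathcal Y=[Y(\omega')]_{\omega'\in\Omega}$.

*Reduction to the grid.* The trigonometric polynomial $Y_J=\sum_{j<J}A^jB$ has degree at most $J(k-1)$ in each coordinate, and $\|Y-Y_J\|\le2^{1-J}$. It has at most $q$ terms, which are orthogonal on $\Omega$. Cauchy–Schwarz and the discrete Parseval identity give

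$$\|Y_J(\omega)^*\xi\|^2\le\sum_{\omega'\in\Omega}\|Y_J(\omega')^*\xi\|^2 .$$

Hence, for every $\omega$ and every unit $\xi\in V_1^\perp$,

$$\|Y(\omega)^*\xi\|\le\|\mathcal Y^*\xi\|+(1+\sqrt q)\,2^{1-J}. \tag{4}$$

We now bound $\sigma_{2D}(\mathcal Y)$. We may assume $\mathcal Y$ has at least $2D$ rows and columns, since otherwise this singular value is zero.

*A zero of high order.* Let $\mathcal A=\bigoplus_{\Omega}A(\omega')$, $\mathcal B=\bigoplus_\Omega B(\omega')$ and $\mathcal C=[I,\dots,I]$. Then $\operatorname{tr}\mathcal A\le qb$, $\|\mathcal B\|\le1$ and $\|\mathcal C\|=\sqrt q$. For complex $t$ define

$$\mathcal Y(t)=\mathcal C(I-t\mathcal A)^{-1}\mathcal B,\qquad \Psi(t)=\det(I-t\mathcal A)\ \wedge^{2D}\mathcal Y(t).$$

Note that $\mathcal Y(1)=\mathcal Y$. For fixed $t$, the trigonometric polynomial $\sum_{j<T}t^jA^jB$ has at most $(2kT)^d$ coefficients, each with at most $2b$ columns. Its values on $\Omega$ therefore form a matrix of rank at most $D$. This matrix differs from $\mathcal Y(t)$ by $O(|t|^T)$ as $t\to0$. So $\sigma_{D+1}(\mathcal Y(t))=O(|t|^T)$, and $\Psi$ vanishes to order at least $DT$ at $t=0$.

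*Growth.* Let $\alpha_i\in[0,1/2]$ be the eigenvalues of $\mathcal A$. The matrix $\det(I-t\mathcal A)\wedge^{2D}(I-t\mathcal A)^{-1}$ is diagonal in a fixed orthonormal basis. Its entries are $\prod_{i\notin\mathcal I}(1-t\alpha_i)$, where $\mathcal I$ ranges over index sets of size $2D$. Exterior powers are multiplicative, so $\Psi$ is a matrix polynomial and

$$\|\Psi(t)\|\le q^De^{|t|qb}.$$

*Conclusion.* Apply the maximum principle to $\Psi(t)/t^{DT}$ on the disc of radius $R=\sqrt\lambda$. This gives $\|\Psi(1)\|\le R^{-DT}q^De^{Rqb}$. Since $\det(I-\mathcal A)\ge e^{-2qb}$,

$$\sigma_{2D}(\mathcal Y)\le\|\wedge^{2D}\mathcal Y\|^{1/(2D)}\le\sqrt q\;R^{-T/2}\exp\Big(\frac{R+2}4\Big(\frac JT\Big)^d\Big).$$

We have $R^{-T/2}\le e^{-2\lambda}$ and $J/T=O(\log\lambda)$. So the right side is at most $\exp\big(-2\lambda+O(\sqrt\lambda\log^d\lambda)\big)$, uniformly in $K$ and $s$.

Let $V_3$ be spanned by the real and imaginary parts of the first $2D$ left singular vectors of $\mathcal Y$, or all of them if there are fewer. Then $\dim V_3\le4D$. For a real unit $\xi\perp V_1+V_3$, each term in (4) is at most $e^{-\lambda}/2$ once $\lambda\ge\lambda_0$. ∎

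**Proof of the upper bound.** Take $\delta=\varepsilon/3$, $\lambda=\max\{\lambda_0,\log(2\sqrt L/\delta)\}$ and $V=V_2+V_3$. Since $V_1\subset V_2$, Lemmas 2 and 3 give

$$h_K(V)^2\le\delta^2/2+2Le^{-2\lambda}\le\delta^2 .$$

By Theorem 3(a), the rule is $(L,\varepsilon)$-accurate. Its rank is $O\big(s/\delta^2+s(\lambda/\log\lambda)^d\big)$. If $1/\delta\le L$, then $\lambda/\log\lambda=O(\log L/\log\log L)$. Otherwise $\lambda^d=O(\log^d(1/\delta))=O(\delta^{-2})$. ∎

### A.4 The Lower Bound in Theorem 1

We first construct a kernel of small Frobenius norm whose lossless direction moves through many channels as the frequency varies.

**Lemma 4.** *Let $T\ge1$, $M=T^d$ and $c=1/(2(d+1)M)$. There is a kernel $K^\circ\in\mathcal K_{3/2}$, with input channels indexed by $a\in\{0,\dots,T-1\}^d$, such that for every $\omega$*

$$\|K^\circ(\omega)v(\omega)\|=\|v(\omega)\|,\qquad\text{where } v(\omega)_a=c^{\,a_1+\dots+a_d}e^{i\omega\cdot a}.$$

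*Proof.* For $a\ne0$, let $j(a)$ be its first nonzero coordinate, and call $\pi(a)=a-e_{j(a)}$ its parent. Each $a$ has $n_a\le d$ children. Put $Z=(1+c)(1+dc)$. Let $K^\circ(\omega)\xi$ have the coordinates

$$\sqrt{c/Z}\,\big(\xi_a+e^{i\omega_{j(a)}}\xi_{\pi(a)}\big)\quad(a\ne0),\qquad\quad \sqrt{\frac{\mathbf 1_{a=0}+c(d-n_a)}{1+dc}}\ \xi_a\quad(\text{all }a).$$

This is the symbol of a real kernel with taps at $0,e_1,\dots,e_d$. Sum the identity $|y-cy'|^2+c|y+y'|^2=(1+c)(|y|^2+c|y'|^2)$ over all pairs of a child and its parent. The result is

$$\|\xi\|^2-\|K^\circ(\omega)\xi\|^2=\frac1Z\sum_{a\ne0}\big|\xi_a-ce^{i\omega_{j(a)}}\xi_{\pi(a)}\big|^2 .$$

The right side is nonnegative, so $\|K^\circ\|\le1$, and it vanishes at $\xi=v(\omega)$. Taking traces,

$$\|K^\circ\|_F^2=M-\frac{(M-1)(1+c^2)}Z\le1+M(d+1)c=\frac32 . \qquad∎$$

**Proof of the lower bound.** Consider an $(L,\varepsilon)$-accurate rule of rank $r$.

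*The accuracy term.* Take the single $1\times1$ layer $2\varepsilon I_m$ with $m=\lfloor s/(4\varepsilon^2)\rfloor$. If $k^dr<m$, then by Fact 1 its replacement annihilates a nonzero image, on which the relative error is $2\varepsilon$. So $r=\Omega(s/\varepsilon^2)$.

*The depth term.* Let $T$ be the largest integer for which the constant $c$ of Lemma 4 satisfies $c^{2d(T-1)}\ge2/L$. Then $T\ge1$ and $T=\Omega(\log L/\log\log L)$. Let $K'$ be the direct sum of $\lfloor s/3\rfloor$ copies of $K^\circ$, with $m'=\lfloor s/3\rfloor T^d$ input channels. Let $K=K'\oplus K'\in\mathcal K_s$, and let $X$ be its replacement. It suffices to prove $k^dr\ge m'$.

Regard the two halves of the channels as real and imaginary parts. Then $K$ is $K'$ acting on complex images, and $X$ is real-linear. Its average

$$X'=\frac1{2\pi}\int_0^{2\pi}e^{-i\theta}Xe^{i\theta}\,d\theta$$

is a complex-linear convolution. Fix a resolution $N\ge\max\{T,k\}$, and let $\omega$ range over its $N^d$ frequencies.

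For complex unit channel vectors $u,y$ and phases $\theta_1,\dots,\theta_L$, use the $1\times1$ connecting maps

$$\phi_0=e^{i\theta_1}u,\qquad \phi_\ell=e^{i(\theta_{\ell+1}-\theta_\ell)}uy^*\quad(0<\ell<L),\qquad \phi_L=e^{-i\theta_L}y^* .$$

The original network has symbol $(y^*K'(\omega)u)^L$ for all phases. The average of the replaced networks over independent uniform phases has symbol $(y^*X'(\omega)u)^L$. Accuracy and convexity of the operator norm give

$$\big|(y^*X'(\omega)u)^L-(y^*K'(\omega)u)^L\big|\le\varepsilon\qquad\text{for all }u,y,\omega. \tag{5}$$

In particular, $\|X'(\omega)\|^L\le1+\varepsilon$.

Suppose $k^dr<m'$. By Fact 1, $X$ vanishes on images with values in a real subspace $W\subset\mathbb C^{m'}$ of real codimension less than $m'$. So $W\cap iW$ contains a unit vector $\xi$, and $X'(\omega)\xi=0$ for every $\omega$.

Let $E(\omega)$ be the orthogonal projection onto the span of the $\lfloor s/3\rfloor$ copies of $v(\omega)$. The number $\|v(\omega)\|^2$ is constant and at most $2$. The average of $E(\omega)$ over frequencies is therefore diagonal, with entries at least $c^{2d(T-1)}/2\ge1/L$. Choose $\omega$ with $\|E(\omega)\xi\|^2\ge1/L$, and put

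$$u=\frac{E(\omega)\xi}{\|E(\omega)\xi\|},\qquad y=K'(\omega)u .$$

By Lemma 4, $y$ is a unit vector. Since $|\xi^*u|^2\ge1/L$ and $X'(\omega)\xi=0$, inequality (5) gives

$$1-\varepsilon\le\|X'(\omega)u\|^L\le(1+\varepsilon)(1-1/L)^{L/2}\le(1+\varepsilon)e^{-1/2}.$$

This is false for $\varepsilon\le1/10$. Hence $k^dr\ge m'$. ∎

### A.5 Proof of Theorem 2

*Upper bounds.* For either unrolling, a symbol is the unrolled matrix multiplied on the two sides by matrices of phases whose norms have product $k$. Both unrollings have Frobenius norm $\|K\|_F$. So either rule gives

$$\|K-X\|\le\sigma:=k\sqrt{s/(r+1)} .$$

Let $\Delta_\ell=\|z_\ell-\tilde z_\ell\|$, and note that $\|z_\ell\|\le\|x\|$.

For FedHM, $\Delta_{\ell+1}\le(1+\sigma)\Delta_\ell+\sigma\|x\|$. The relative error is at most $(1+\sigma)^L-1$, which is at most $\varepsilon$ when $r\ge4k^2sL^2/\varepsilon^2$.

For Pufferfish, $X=\Pi K$ for an orthogonal projection $\Pi$ of the output channels. The two terms on the right of

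$$Kz-\Pi K\tilde z=\Pi K(z-\tilde z)+(I-\Pi)Kz$$

are orthogonal. So $\Delta_{\ell+1}^2\le\Delta_\ell^2+\sigma^2\|x\|^2$, and $r\ge k^2sL/\varepsilon^2$ suffices.

*Lower bounds.* Each example is the direct sum of a small block, whose operator and Frobenius norms are at most $1$, and $r-1$ extra channels that are multiplied by $2\tau$. We take $\tau\le\min\{1/4,\sqrt{s/(8r)}\}$, so the kernel lies in $\mathcal K_s$. The network repeats it $L$ times. All taps and inputs are nonnegative, before and after truncation, so the ReLUs act as the identity.

For FedHM, let $\tau=\min\{1/4,\sqrt{s/(8r)}\}$, and let the block be one channel with symbol

$$1-\tau+\tau e^{i(\omega_1+\omega_2)} .$$

The unrolling has nonzero singular values $1-\tau$, then $2\tau$ with multiplicity $r-1$, then $\tau$. Truncation deletes the tap $\tau$. On a constant image in this channel, the relative error is

$$1-(1-\tau)^L\ge\tfrac12\min\{1,L\tau\}.$$

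Accuracy forces $L\tau\le2\varepsilon$, hence $r\ge sL^2/(32\varepsilon^2)$.

For Pufferfish, let $\tau=\min\{L^{-1/2},\sqrt{s/(8r)}\}$, and let the block have two channels and symbol

$$\begin{pmatrix}\sqrt{1-\tau^2}\\ \tau e^{i\omega_1}\end{pmatrix}v^\top,\qquad v=\begin{pmatrix}\sqrt{1-1/L}\\ L^{-1/2}\end{pmatrix}.$$

The $r+1$ rows of the unrolling are orthogonal, and the second is the shortest. Truncation deletes it. Put $\theta=\sqrt{(1-\tau^2)(1-1/L)}\ge1-1/L$. On the constant image with value $v$, the original network has gain $(\theta+\tau/\sqrt L)^{L-1}$, and the truncated one has gain at most $\theta^{L-1}$. The difference is at least

$$(L-1)\,\theta^{L-2}\,\frac\tau{\sqrt L}\ \ge\ \frac{\tau\sqrt L}3 .$$

Accuracy forces $\tau\sqrt L\le3\varepsilon$, hence $r\ge sL/(72\varepsilon^2)$. ∎

### A.6 Proof of Theorem 4

By Fact 1 and Theorem 3(b), there is a subspace $V_*$ of dimension $r_*\le k^dr$ with $h_K(V_*)\le\delta:=4\varepsilon$. We claim that $g_j\le2\delta$. The numbers $g_i$ are nonincreasing, and we may assume $g_j>0$.

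For $i\le j$ and real $y$, Cauchy–Schwarz gives $(y^\top c_i)^2\le y^\top Q(\omega_i)y$. Hence $\|c_i\|\le\sqrt L$ and $\operatorname{dist}(c_i,V_*)\le\delta$. With

$$F=\sqrt L\,\Pi_{V_*}+\delta\,(I-\Pi_{V_*}),$$

we get $\|F^{-1}c_i\|\le\sqrt2$. On the other hand, $\operatorname{dist}(c_i,V_{i-1})\ge\xi_i^\top c_i=g_i$. The two estimates bound the volume spanned by $c_1,\dots,c_j$ from both sides:

$$g_j^{\,j}\le\|c_1\wedge\dots\wedge c_j\|\le2^{j/2}\,\|\wedge^jF\|\le(\sqrt2\,\delta)^j\big(\sqrt L/\delta\big)^{r_*}.$$

As $j\ge r_*\log_2(L/\delta^2)$, this proves $g_j\le2\delta=8\varepsilon$.

It remains to pass from the grid to all frequencies. By Bernstein's inequality, each partial derivative of $G(\omega)$ has norm at most $k$. The resolvent identity then gives

$$\|Q(\omega)-Q(\omega')\|\le2kL^2\|\omega-\omega'\|_1,$$

which is at most $\varepsilon^2$ when $\omega'$ is the nearest grid point. So $h_K(V_j)^2\le g_j^2+\varepsilon^2\le65\varepsilon^2$. Theorem 3(a) and $\sqrt{130e}<19$ complete the proof. ∎
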